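\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{thmA}{Theorem 1.A}
\newtheorem*{thmB}{Theorem 1.B}
\newtheorem*{thmC}{Theorem 2}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\SRG}{\operatorname{SRG}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}_\Delta}

\begin{document}

\title{On IQC and SRG Separation for Static Multipliers:
A Short Proof and a Condition at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van den Eijnden, Chen and Khong recently stated an equivalence
between graph separation by integral quadratic constraints (IQCs) and
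by scaled relative graphs (SRGs), for finite families of static
multipliers $\Pi\otimes I$. It concerns incrementally bounded systems
when the constraints are combined by union, and bounded linear
time-invariant systems when they are combined by intersection. This
paper gives a short, self-contained proof. The hyperbolic geometry
and case analysis of the original argument are replaced by the
time-shift argument of the classical S-procedure. The original
statement needs a correction at the point at infinity: IQC separation
is equivalent to SRG separation together with an explicit condition,
which is automatic when the constraints describe disks and cannot be
omitted in general. The same proof covers intersections for nonlinear
systems that asymptotically superpose inputs far apart in time.
\end{abstract}

\section{Introduction}

Many stability tests for feedback loops work by keeping the graph of
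one component away from the inverse graph of the other \cite{Teel}.
Integral quadratic constraints (IQCs) \cite{MR} certify this with a
quadratic form on signals. Scaled relative graphs (SRGs)
\cite{RHY,CFS,CKS} certify it with a gap between two sets in the
complex plane.

A single static multiplier $\Pi\otimes I$, with $\Pi$ an indefinite
$2\times2$ matrix, confines the SRG to a disk, the exterior of a disk,
or a half-plane \cite{RHY,CFS,Groot}. Van den Eijnden, Chen and Khong
\cite{ECK} considered finitely many such multipliers, combined by union
(the \emph{disjunctive} case) or by intersection (the
\emph{conjunctive} case). Their central result
\cite[Theorems 5.A and 5.B]{ECK} equates the IQC and SRG separation
conditions, with the system assumed linear time-invariant (LTI) in the
conjunctive case.

The difficult step is to pass from conjunctive SRG separation to one
nonnegative combination of the multipliers. The proof in \cite{ECK},
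which is the only one we know of, moves to the Beltrami--Klein disk
and invokes the hyperbolic convexity of SRGs of linear systems
\cite{CFS,Pates,NP}. It then finds a separating line, reduces to two
constraints by a case analysis, translates the line to a vertex, and
recovers the weights from a coaxial pencil of circles. A related
geometric treatment of LTI systems uses the Davis--Wielandt shell
\cite{Zhang}.

In this paper, we separate in the space of \emph{constraint values}.
The normal of a separating hyperplane is then itself the vector of
weights. All we need from the system is that constraint values add when
two experiments are run far apart in time. This idea comes from the
lossless S-procedure of Megretski and Treil \cite{MT}; see also
Yakubovich \cite{Yak} and, for nonlinear systems, Savkin and Petersen
\cite{SP}. Our contribution is to observe that it replaces the whole
geometric construction, including the convexity theorem. We give the
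argument in full and use no result on SRGs, IQCs or the S-procedure.
It also applies to sums and cascades of bounded LTI systems and static
Lipschitz nonlinearities, an extension of the kind left open in
\cite{ECK}.

Our statements differ from the printed separation theorems of
\cite{ECK} by a condition at infinity. This is unavoidable, because
both theorems fail for the system $1/(s+1)$ and a half-plane
(Example~\ref{ex:lag}). The condition is implied by IQC separation, so
we obtain the printed equivalences in every case in which they are
true. Without the condition, they hold for a weaker IQC margin
(Theorem~2). The converse stability theorems of \cite{ECK} are not
treated here.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:def}
recalls the two frameworks. The proof is given in
Section~\ref{sec:eq}. Section~\ref{sec:ass} examines the assumptions
and is not needed for that proof. Conclusions are drawn in
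Section~\ref{sec:con}.

\section{Notation and Preliminaries}\label{sec:not}

The Riemann sphere is $\hat\C:=\C\cup\{\infty\}$, and $z^*$ is the
conjugate of $z$. We write $\dist$ for the Euclidean distance between
subsets of $\C$, taken to be $+\infty$ if either is empty. We use the
separating hyperplane theorem \cite[Section 2.5.1]{Boyd}: if
$P,Q\subseteq\R^l$ are nonempty, convex and disjoint, then some
$\mu\ne0$ satisfies $\mu^\top p\le\mu^\top q$ for all $p\in P$ and
$q\in Q$.

\subsection{Signal Spaces}
Let $\mathcal L_2$ be the Hilbert space of square-integrable signals
$[0,\infty)\to\R^n$. For a pair $x=(v,w)$ of such signals,
$\|x\|^2:=\|v\|^2+\|w\|^2$. The shift $S_T$ delays a signal by
$T\ge0$ and sets it to zero on $[0,T)$.

\subsection{Systems}
Let $\B$ be the class of causal systems $H$ with $H(0)=0$ that map
$\mathcal L_2$ into itself with finite Lipschitz constant
$\|H\|_\Delta$. Such systems are called \emph{incrementally bounded}.
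The LTI members of $\B$ form the class $\mathcal L$. The minimum
incremental gain of $H$ is
\[
\nu(H):=\inf_{u_1\ne u_2}\frac{\|H(u_1)-H(u_2)\|}{\|u_1-u_2\|}.
\]

\begin{definition}
A system $H\in\B$ is \emph{shift-additive} if, for all
$u,v\in\mathcal L_2$,
\begin{equation}\label{eq:add}
\lim_{T\to\infty}\|H(u+S_Tv)-H(u)-S_TH(v)\|=0.
\end{equation}
\end{definition}

Every $H\in\mathcal L$ is shift-additive, since the norm in
\eqref{eq:add} is then zero for all $T$.

\section{IQCs and SRGs}\label{sec:def}

We recall the definitions of \cite{ECK} in terms of the set of
increments
\[
\D(H):=\{(u_1-u_2,\,H(u_1)-H(u_2))\mid u_1,u_2\in\mathcal L_2\}.
\]
Swapping the two entries gives $\D^{-1}(H)$. Throughout, we fix
$l\ge1$ real matrices
\[
\Pi_k=\begin{bmatrix}a_k&b_k\\b_k&c_k\end{bmatrix},\qquad
\det\Pi_k<0,\qquad k=1,\dots,l.
\]

\subsection{Integral Quadratic Constraints (IQCs)}
The multiplier $\Pi_k\otimes I$ assigns to $x=(v,w)$ the value
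\begin{align*}
\sigma_k(x)&:=\int_0^\infty x(t)^\top(\Pi_k\otimes I)\,x(t)\,dt\\
&\;=a_k\|v\|^2+2b_k\langle v,w\rangle+c_k\|w\|^2.
\end{align*}
The disjunctive class $\mathcal H^\cup_{\rm IQC}$ consists of the
$H\in\B$ with $\max_k\sigma_k(x)\ge0$ for all $x\in\D(H)$. The
conjunctive class $\mathcal H^\cap_{\rm IQC}$ is defined with $\min$
in place of $\max$.

\subsection{Scaled Relative Graphs (SRGs)}
For nonzero $v,w\in\mathcal L_2$, put
\[
\zeta(v,w):=\frac{\|w\|}{\|v\|}
\exp\Big(j\arccos\frac{\langle v,w\rangle}{\|v\|\|w\|}\Big),
\]
and put $\zeta(v,0):=0$ and $\zeta(0,w):=\infty$. The set $\SRG(H)$
consists of the points $\zeta(x)$ and $\zeta(x)^*$, where $x\in\D(H)$
has both entries nonzero. Its pointwise inverse $\SRG^{-1}(H)$ arises
in the same way from $\D^{-1}(H)$.

Let $f_k(z):=a_k+2b_k\operatorname{Re}z+c_k|z|^2$. The region
$\{f_k\ge0\}$ is a disk if $c_k<0$, a half-plane if $c_k=0$, and the
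exterior of a disk if $c_k>0$. The union and the intersection of these
regions are denoted by $\cS^\cup$ and $\cS^\cap$. The functions
\[
\varphi_k(z):=\frac{f_k(z)}{1+|z|^2},\qquad\varphi_k(\infty):=c_k,
\]
are continuous on $\hat\C$ and invariant under conjugation. They link
the two frameworks through the identity
\begin{equation}\label{eq:id}
\sigma_k(x)=\|x\|^2\,\varphi_k(\zeta(x)),\qquad x=(v,w)\ne0.
\end{equation}
For $v\ne0$, this follows from $|\zeta|=\|w\|/\|v\|$ and
$\operatorname{Re}\zeta=\langle v,w\rangle/\|v\|^2$. For $v=0$, both
sides equal $c_k\|w\|^2$. This is the computation behind the
single-multiplier results of \cite{RHY,Groot}.

\section{IQC and SRG Equivalences}\label{sec:eq}

\begin{question}
For which systems and multipliers do the IQC and SRG conditions of
\cite{ECK} agree?
\end{question}

As in \cite{ECK}, we compare first the system classes and then the
separation conditions. In the two lemmas below,
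$(\varphi,\cS,\mathcal H_{\rm IQC})$ stands for either
\[
(\max_k\varphi_k,\ \cS^\cup,\ \mathcal H^\cup_{\rm IQC})
\quad\text{or}\quad
(\min_k\varphi_k,\ \cS^\cap,\ \mathcal H^\cap_{\rm IQC}).
\]
In both cases $\varphi$ is continuous on $\hat\C$, and
$\cS=\{z\in\C\mid\varphi(z)\ge0\}$.

\subsection{Class Equivalence}

The following is \cite[Lemma 1]{ECK}, except that we exclude the case
$H=0$, $0\notin\cS$. In that case the SRG is empty and the IQC fails.

\begin{lemma}\label{lem:class}
Let $H\in\B$, and suppose that $H\ne0$ or $0\in\cS$. Then
$H\in\mathcal H_{\rm IQC}$ if and only if $\SRG(H)\subseteq\cS$.
\end{lemma}

\begin{proof}
By \eqref{eq:id}, $H\in\mathcal H_{\rm IQC}$ means that $\cS$ contains
$\SRG(H)$ and, if $H$ is not injective, the point $0$. Since $\cS$ is
closed, it suffices to show that $0$ is a limit of SRG points when
$H\ne0$ and $H(u_1)=H(u_2)$ for some $u_1\ne u_2$. The set
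$\{u\mid H(u)=H(u_1)\}$ is closed, nonempty and proper, so it contains
a boundary point $u_0$. By symmetry we may assume $u_0\ne u_1$. Inputs
tending to $u_0$ from outside this set, paired with $u_1$, give SRG
points tending to $0$.
\end{proof}

\subsection{Separation Equivalence}

Given $H\in\B$, abbreviate $\D:=\D^{-1}(-H)$ and $Z:=\SRG^{-1}(-H)$.
Thus $\D$ consists of the pairs $x=(\Delta y,\Delta u)$ with
$\Delta u=u_1-u_2$ and $\Delta y=H(u_2)-H(u_1)$.

\begin{lemma}\label{lem:cpt}
For $H\in\B$, the following are equivalent:
\begin{itemize}
\item[a)] There is $\epsilon>0$ with $\varphi(\zeta(x))\le-\epsilon$
for all nonzero $x\in\D$.
\item[b)] $\dist(Z,\cS)>0$, and at least one of $\nu(H)>0$ and
$\varphi(\infty)<0$ holds.
\end{itemize}
\end{lemma}

\begin{proof}
The points $\zeta(x)$ and $\zeta(x)^*$ with $0\ne x\in\D$ make up $Z$,
possibly with $\infty$ added. Let $K$ be their closure in $\hat\C$.
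Since $|\zeta(x)|=\|\Delta u\|/\|\Delta y\|$, we have $\infty\in K$
exactly when $\nu(H)=0$. By compactness, a) says that $\varphi<0$ on
$K$. Hence b) implies a), and a) implies the second part of b).
Finally, if $z_i\in Z$ and $s_i\in\cS$ satisfy $|z_i-s_i|\to0$, then
the two sequences have a common cluster point in $\hat\C$. This point
lies in $K$ and has $\varphi\ge0$, so a) fails.
\end{proof}

In the next two theorems, items 1 and 2 are the two statements of
\cite[Theorems 5.A and 5.B]{ECK}, and item 3 is the condition at
infinity. We begin with unions.

\begin{thmA}
Let $H\in\B$, and consider the statements:
\begin{itemize}
\item[1.A)] For each $k$, there is $\epsilon>0$ such that
$\sigma_k(x)+\epsilon\|x\|^2\le0$ for all $x\in\D$.
\item[2.A)] $\dist(\SRG^{-1}(-H),\cS^\cup)>0$.
\item[3.A)] $\nu(H)>0$, or $c_k<0$ for all $k$.
\end{itemize}
Then 1.A) holds if and only if 2.A) and 3.A) hold.
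\end{thmA}

\begin{proof}
As the family is finite, $\epsilon$ in 1.A) can be taken independent
of $k$. Apply \eqref{eq:id} and Lemma~\ref{lem:cpt} with
$\varphi=\max_k\varphi_k$.
\end{proof}

We now turn to intersections.

\begin{thmB}
Let $H\in\mathcal L$ or, more generally, let $H\in\B$ be
shift-additive. Consider the statements:
\begin{itemize}
\item[1.B)] There are $\mu_k\ge0$, not all zero, and $\epsilon>0$ such
that $\sum_k\mu_k\sigma_k(x)+\epsilon\|x\|^2\le0$ for all $x\in\D$.
\item[2.B)] $\dist(\SRG^{-1}(-H),\cS^\cap)>0$.
\item[3.B)] $\nu(H)>0$, or $c_k<0$ for some $k$.
\end{itemize}
Then 1.B) holds if and only if 2.B) and 3.B) hold.
\end{thmB}

\begin{proof}
By \eqref{eq:id} and Lemma~\ref{lem:cpt}, statements 2.B) and 3.B)
together say that, for some $\epsilon>0$,
\begin{equation}\label{eq:min}
\min_k\sigma_k(x)+\epsilon\|x\|^2\le0\qquad\text{for all }x\in\D.
\end{equation}

1.B) $\Rightarrow$ \eqref{eq:min}. Divide by $\sum_k\mu_k$, and note
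that a minimum is at most a weighted average.

\eqref{eq:min} $\Rightarrow$ 1.B). Define
\[
p(x):=\big(\sigma_k(x)+\epsilon\|x\|^2\big)_{k=1}^l\in\R^l,
\]
and let $P$ be the closure of $p(\D)$. By \eqref{eq:min}, $P$ misses
the open orthant $Q:=(0,\infty)^l$.

The set $P$ is closed under addition. Indeed, let $x,x'\in\D$ come
from the inputs $u_1,u_2$ and $u_1',u_2'$. The inputs $u_i+S_Tu_i'$
produce an increment $x_T\in\D$. It equals $x+S_Tx'$ if $H$ is LTI,
and in general $\|x_T-x-S_Tx'\|\to0$ by \eqref{eq:add}. Now
$p(S_Tx')=p(x')$. By Cauchy--Schwarz, the cross terms in $p(x+S_Tx')$
are bounded by a constant times $(\int_T^\infty|x(t)|^2dt)^{1/2}$.
Therefore
\[
p(x_T)\to p(x)+p(x')\qquad\text{as }T\to\infty,
\]
and taking closures gives $P+P\subseteq P$.

It follows that the convex hull of $P$ also misses $Q$. Otherwise,
since $Q$ is open, it would contain a convex combination of points of
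$P$ with rational weights. Clearing denominators would give a sum of
points of $P$ in $Q$.

We can thus choose $\mu\ne0$ with $\mu^\top p(x)\le\mu^\top q$ for all
$x\in\D$ and $q\in Q$. Taking $x=0$ shows that all $\mu_k\ge0$, and we
scale so that $\sum_k\mu_k=1$. Letting $q\to0$ gives
$\mu^\top p(x)\le0$, which is 1.B).
\end{proof}

\begin{remark}
Statement 3.A) is automatic if all the regions are disks, and 3.B) is
automatic if at least one is. In general, items 2 and 3 together say
that the compact sets $K$ and $\{\varphi\ge0\}$ are disjoint in
$\hat\C$. The theorems of \cite{ECK} thus hold without exception once
SRG separation is read on the sphere in this sense.\hfill$\diamond$
\end{remark}

\subsection{Equivalence of Feedback Stability Results}

The stability tests in \cite[Theorems 2.A, 2.B and 3]{ECK} concern the
loop $u=w-\tau H_2(H_1(u))$ with $H_1\in\B$. Each requires that, for
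all $\tau\in(0,1]$, the loop be well-posed and $\tau H_2$ belong to
the relevant IQC or SRG class. Each also requires the corresponding
separation condition for $H=H_1$. Lemma~\ref{lem:class} and
Theorems~1.A and~1.B therefore give the following.

\begin{corollary}
Let $H_1,H_2\in\B$ with $H_2\ne0$.
\begin{itemize}
\item[1)] If 3.A) holds for $H_1$, then the disjunctive IQC test and
the SRG test with region $\cS^\cup$ have equivalent hypotheses.
\item[2)] If $H_1$ is shift-additive and 3.B) holds for $H_1$, then
the conjunctive IQC test and the SRG test with region $\cS^\cap$ have
equivalent hypotheses.
\end{itemize}
The same is true for $H_2=0$ if the region contains $0$.
\end{corollary}

The other facts used in \cite[Section IV-C]{ECK} are immediate from
the definitions:
$\mathcal H^\cap_{\rm IQC}\subseteq\mathcal H^\cup_{\rm IQC}$,
1.A) implies 1.B), and the two IQC tests coincide for $l=1$.

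\section{Role of the Assumptions}\label{sec:ass}

\subsection{The Condition at Infinity}

We first show that item 3 cannot be omitted.

\begin{example}\label{ex:lag}
Let $n=l=1$, $H(s)=1/(s+1)$ and
$\Pi_1=\big[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big]$, so that
$\cS^\cup=\cS^\cap=\{\operatorname{Re}z\ge0\}$. If $y=-Hu$, then
$u=-\dot y-y$, and $y$ vanishes at $0$ and at infinity. Hence
$\langle y,u\rangle=-\|y\|^2$. The set $Z$ therefore lies on the line
$\operatorname{Re}z=-1$, and 2.A) and 2.B) hold. However,
$\sigma_1(y,u)=-2\|y\|^2$, so 1.A) or 1.B) would bound $\|y\|/\|u\|$
away from zero. This is impossible because $H$ is strictly proper.
\hfill$\Box$
\end{example}

When item 3 fails, Euclidean separation still yields a multiplier,
with a margin in $\Delta y$ alone.

\begin{thmC}
In 1.A) and 1.B), replace $\epsilon\|x\|^2$ by
$\epsilon\|\Delta y\|^2$, and impose the inequalities for the $x\in\D$
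with $\Delta y\ne0$. Then the modified 1.A) is equivalent to 2.A) for
every $H\in\B$, and the modified 1.B) is equivalent to 2.B) for every
$H\in\mathcal L$.
\end{thmC}

\begin{proof}
Let $f$ be $\max_kf_k$ or $\min_kf_k$, and let $\cS=\{f\ge0\}$. We
claim that $\dist(Z,\cS)>0$ if and only if $\sup_Zf<0$.

Suppose $f\le-\epsilon$ on $Z$. For any $z\in Z$ and $s\in\cS$, some
$k$ satisfies both $f_k(z)\le-\epsilon$ and $f_k(s)\ge0$. The disjoint
closed sets $\{f_k\le-\epsilon\}$ and $\{f_k\ge0\}$ are at positive
distance, because either one is compact or they are parallel
half-planes. Hence $\dist(Z,\cS)>0$.

Conversely, let $\dist(Z,\cS)>0$, so that $f<0$ on $Z$, and suppose
that $f(z_i)\to0$ with $z_i\in Z$. A finite cluster point would lie in
$\cS$, so $|z_i|\to\infty$. Along a subsequence, $f(z_i)=f_m(z_i)$ for
a fixed $m$. This forces $c_m=0$, hence $b_m\ne0$, and so
$\operatorname{Re}z_i$ has a finite limit $\xi$. Put
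$s_i:=\xi+j\operatorname{Im}z_i$. If $c_k\ne0$, then $f_k(s_i)$ and
$f_k(z_i)$ have the same infinite limit. If $c_k=0$, then $f_k(s_i)$
is constant and equals $\lim_if_k(z_i)$. Thus $f(s_i)=0$ for large
$i$. Since $|s_i-z_i|\to0$, this is a contradiction, and the claim
follows.

As $\sigma_k(x)=\|\Delta y\|^2f_k(\zeta(x))$ for $\Delta y\ne0$, the
claim settles the disjunctive case. It also shows that 2.B) holds
exactly when, for some $\epsilon>0$,
\[
\min_k\sigma_k(x)+\epsilon\|\Delta y\|^2\le0
\quad\text{for all }x\in\D\text{ with }\Delta y\ne0.
\]
For nonzero $H\in\mathcal L$ these $x$ are dense in $\D$, so the
inequality extends to $\D$. The proof of Theorem~1.B then applies with
$\|\Delta y\|^2$ in place of $\|x\|^2$. For $H=0$, both statements are
vacuous.
\end{proof}

\subsection{Shift-Additivity}

A static system $H(u)(t)=\psi(u(t))$, with $\psi$ Lipschitz and
$\psi(0)=0$, is shift-additive. Indeed, the norm in \eqref{eq:add}
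vanishes for large $T$ if $u$ has compact support, and it is
$2\|H\|_\Delta$-Lipschitz in $u$. Property \eqref{eq:add} passes to
sums, and also to cascades because the outer system is Lipschitz.
Theorem~1.B thus covers all sums and cascades of such static systems
and members of $\mathcal L$. The following time-varying example shows
that it does not extend to all of $\B$.

\begin{example}
Let $n=1$. Put $N(u)(t):=0$ for $t\le1$, and let $N(u)(t)$ be the
point of $[-e^{-t},e^{-t}]$ nearest to $u(t)$ for $t>1$. Then
$\|N(u)\|\le1$, and $\Delta N:=N(u_1)-N(u_2)$ satisfies
$\|\Delta N\|^2\le\langle\Delta N,\Delta u\rangle$. Define the causal
system
\[
H(u):=\kappa(u)N(u),\qquad
\kappa(u):=\sin\Big(\frac1{10}\int_0^1u(t)\,dt\Big).
\]
Writing $\Delta y=d+g$ with $d:=-\kappa(u_1)\Delta N$, we have
\[
\|d\|^2\le|\langle d,\Delta u\rangle|,\quad
\|d\|\le\|\Delta u\|,\quad\|g\|\le0.1\|\Delta u\|.
\]
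In particular, $H\in\B$ and $\|x\|^2\le2.21\|\Delta u\|^2$. For
$\Pi_{1,2}=\big[\begin{smallmatrix}1&\pm1\\\pm1&-1/2
\end{smallmatrix}\big]$, these bounds give
\begin{align*}
\min_k\sigma_k(x)
&=\|\Delta y\|^2-2|\langle\Delta y,\Delta u\rangle|
-\tfrac12\|\Delta u\|^2\\
&\le(0.21+0.2-0.5)\|\Delta u\|^2.
\end{align*}
So 2.B) and 3.B) hold, by Lemma~\ref{lem:cpt}.

Now take two inputs that both equal $\mp5\pi$ on $[0,1]$, and that
equal $e^{-t}$ and $0$, respectively, afterwards. They give
$\Delta y=\pm\Delta u$. For the two choices of sign,
$(\sigma_1,\sigma_2)/\|\Delta u\|^2$ equals $(5/2,-3/2)$ and
$(-3/2,5/2)$. Adding the two resulting instances of 1.B) yields
$\mu_1+\mu_2<0$. Hence 1.B) fails.\hfill$\Box$
\end{example}

\section{Conclusions}\label{sec:con}

For finite families of static multipliers $\Pi\otimes I$, the
separation equivalences of \cite{ECK}, corrected at infinity, follow
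from the identity \eqref{eq:id}, compactness of the sphere, and one
hyperplane separation in the space of constraint values. The
disjunctive case holds for all incrementally bounded systems. The
conjunctive case holds for all shift-additive systems, including the
bounded LTI ones, and can fail outside that class.

\end{document}
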